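# Which Risk Curves Can Gradient Descent Draw? The Shape of Compatibility in Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Teng, Yuan and Yao call a distribution and an algorithm *compatible* if the excess risk vanishes on some set of training times. Their definition allows any set, yet every region they find is an interval. We ask what gradient descent can do between two given iterates. For linear regression with independent subgaussian coordinates and arbitrary covariance, the curve $t\mapsto\log(\text{test loss}/\text{Bayes loss})$ obeys exactly one asymptotic constraint: **its total variation between two iterates is at most the sum of its values at those iterates.** This holds at every scale from $n^{-1+\epsilon}$ to $1$, and every finite profile that satisfies it occurs. In particular, gaps in a compatibility region can always be filled, and an epoch-wise bump can at most double a small excess risk. The proof rests on a new monotonicity law: the test loss with true labels, divided by the test loss with pure-noise labels, decreases throughout training, up to sampling fluctuations.

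## 1 Introduction

An overparameterized model can generalize in the middle of training although its limit does not. Xu et al. [1] formalize this through the *compatibility region*, a set of times on which the excess risk tends to zero uniformly. They stress that the extent of this set matters, because a noisy validation set cannot locate a single best iterate.

Their regions are all intervals. On the other hand, test loss can rise and fall again during training [2, 3], and linear regression admits multiple such descents [4]. This suggests a question:

<p align="center"><i>Can gradient descent leave its compatibility region and return? More generally, which risk curves are possible?</i></p>

With a fixed design, the bias decreases and the variance increases, which settles the matter. With a random design this argument fails. Signal that has not been learned acts as noise, and the bias can grow by an arbitrarily large factor. We show that a different pair of quantities is monotone. Our contributions are the following.

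- We classify the limiting risk profiles of gradient descent by a single inequality with a sharp constant (Theorem 4.1).
- We show that the test loss is approximately the product of a nonincreasing sequence and a nondecreasing, label-free sequence (Theorem 5.1). The bound is non-asymptotic, dimension-free and uniform in time, and it allows step-size schedules.
- We isolate the mechanism as an exact inequality for rank-one perturbations of a matrix (Lemma 5.1).

## 2 Related Works

**Risk bounds for early stopping.** The bounds of [1] build on the benign overfitting analysis of Bartlett et al. [5]. Wu et al. [6] give sharper instance-wise bounds. Kim et al. [7] determine the risk of gradient descent up to constant factors when the effective dimension is a small fraction of $n$. Constant-factor bounds leave room for repeated oscillations, so they do not control total variation.

**Exact risk formulas.** Bodin and Macris [4] express the risk of gradient flow as a double contour integral in the proportional limit. Cheng [8], building on Cheng and Montanari [9], proves dimension-free equivalents for analytic filters under a spectral stability condition. Our approximation step uses the contour and leave-one-out methods of this literature. Our new ingredient is the monotonicity of the resulting expression. For ridge regression, the analogous factorization can be read directly from the known risk formula [9, 10].

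**Multiple descent.** Chen et al. [11] design risk curves as a function of the number of features. Heckel and Yilmaz [3] explain epoch-wise double descent by superposing bias–variance tradeoffs on different time scales. Our construction uses this separation of scales, as does [4]. We are not aware of an earlier sharp restriction on the curves that can arise.

## 3 Preliminaries

### 3.1 Notations

We work in the eigenbasis of the covariance $\Sigma$. Its eigenvalues satisfy $\lambda_1\ge\lambda_2\ge\dots$ and $0<\operatorname{Tr}\Sigma<\infty$, and the dimension $p$ may be infinite. The loss is $L(\theta)=\frac12\mathbb E(y-x^\top\theta)^2$ and the excess risk is $R(\theta)=L(\theta)-L(\theta^*)$.

Given $n$ independent samples $(X,Y)$, gradient descent with deterministic step sizes $0<\eta_t\le\bar\eta$ is
$$\theta_0=0,\qquad \theta_{t+1}=\theta_t-\tfrac{\eta_t}{n}X^\top(X\theta_t-Y).$$
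Let $\tau_t=\sum_{s<t}\eta_s$, and let $\mu_1\ge\dots\ge\mu_n$ be the eigenvalues of $K=XX^\top/n$.

**Assumption 1 (features).** $x=(\sqrt{\lambda_i}z_i)_{i\ge1}$, where the $z_i$ are i.i.d., symmetric and $\sigma_x$-subgaussian with unit variance.

**Assumption 2 (labels).** $y=x^\top\theta^*+\sigma z_0$ with $\sigma>0$ and $\theta^{*\top}\Sigma\theta^*\le S\sigma^2$. The noise $z_0$ is independent of $x$, centered and $\sigma_x$-subgaussian with unit variance.

**Assumption 3 (step sizes).** The event $\mathcal E_0=\{\bar\eta(\mu_1+\lambda_1)\le1\}$ has probability at least $1-e^{-c_0n}$.

The constants $\sigma_x,S,c_0$ are fixed, and everything else may depend on $n$. Assumption 3 holds if $\bar\eta\le c/(\lambda_1+\operatorname{Tr}\Sigma/n)$, which includes the step sizes $c/\operatorname{Tr}\Sigma$ of [1]. Compared with [1], we require identically distributed symmetric coordinates, independent noise and a bounded signal-to-noise ratio. We need no bound on $\|\theta^*\|$ and no condition on the spectrum.

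### 3.2 Definitions of Compatibility and Profiles

Following [1], nonempty sets $T_n\subset\mathbb N$ form a *compatibility region* if $\sup_{t\in T_n}R(\theta_t)\to0$ in probability. We describe the whole trajectory by its *log-risk*
$$\mathcal R_t=\log\frac{L(\theta_t)}{L(\theta^*)}\ge0 .$$
When it is small, $\mathcal R_t$ equals $R(\theta_t)/L(\theta^*)$ to first order.

**Definition 3.1.** A profile $\ell\in[0,\infty)^k$ is *attainable at scale $a_n$* if there are instances satisfying Assumptions 1–3, and deterministic times $t_1\le\dots\le t_k$ depending on $n$, such that $\mathcal R_{t_j}/a_n\to\ell_j$ in probability for every $j$.

## 4 Analysis of the Risk Curves of Gradient Descent

### 4.1 Main Theorem

**Theorem 4.1.** Let $n^{-1+\epsilon_0}\le a_n\le1$ for some $\epsilon_0>0$. A profile $\ell$ is attainable at scale $a_n$ if and only if
$$\sum_{j<k}|\ell_{j+1}-\ell_j|\le\ell_1+\ell_k.\tag{1}$$
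Every such profile is attained with Gaussian data, $p>n$, bounded $\operatorname{Tr}\Sigma$ and a constant step size. If $a_n\le n^{-1/2-\epsilon_0}$, then $\|\theta^*\|$ can also be taken bounded, as in [1].

Condition (1) has two equivalent forms. The descents add up to at most $\ell_1$, and the ascents add up to at most $\ell_k$. Thus the final log-risk is at least the sum of all the rises that preceded it.

**Corollary 4.1 (Regions have no gaps).** Under Assumptions 1–3, let $\sigma$ be bounded away from $0$ and $\infty$. If $T_n$ is a compatibility region, then so is the set of all integers lying between two elements of $T_n$.

**Example 4.1.** The profile $(1,2,1)$ is attainable and $(1,2.01,1)$ is not. When $a_n\to0$, this says that the excess risk between two iterates is at most the sum of their excess risks, and that equality occurs. The profile $(1,1.6,1,1.6,1)$ is not attainable, although each of its two bumps is.

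**Example 4.2.** Suppose that $\ell_j=0$. Applying (1) to $(\ell_1,\dots,\ell_j)$ and to $(\ell_j,\dots,\ell_k)$ shows that the profile is nonincreasing up to $j$ and nondecreasing afterwards. At constant noise level and scale $a_n=1$, a compatible pair therefore has only U-shaped profiles. A rise followed by a descent certifies incompatibility.

Appendix B shows that (1) can fail for dependent coordinates, and that the constant $1$ in Assumption 3 cannot be increased.

## 5 Proof Sketch and Techniques

### 5.1 A Monotone Decomposition

For $\omega>0$, define $\kappa=\kappa(\omega)>0$ and an effective dimension $d(\omega)$ by
$$\frac\omega\kappa+\frac1n\sum_i\frac{\lambda_i}{\lambda_i+\kappa}=1,\qquad d(\omega)=\sum_i\Big(\frac{\lambda_i}{\lambda_i+\kappa}\Big)^2.$$
The function $d$ is continuous and decreases to $0$. Put $d_t=d(1/\tau_t)$ and $d_0=0$.

**Theorem 5.1 (Monotone decomposition).** Let Assumptions 1–3 hold, fix $\delta,\epsilon\in(0,1)$, and let $n\ge n_0(\delta,\epsilon,\sigma_x,S,c_0)$. There are deterministic nonnegative sequences, $u_t$ nonincreasing and $v_t$ nondecreasing, such that with probability at least $1-n^{-10}$,
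$$\Big|\sqrt{\mathcal R_t}-\sqrt{u_t+v_t}\Big|\le n^{-1/2+\epsilon}\qquad\text{for all }t\text{ with }d_t\le(1-\delta)n.$$
The sequence $v$ does not depend on $\theta^*$ or $\sigma$, and $u\equiv0$ when $\theta^*=0$.

Thus $v_t$ describes training on pure noise, and $u_t$ describes the logarithm of the ratio of the two test losses. The restriction on $d_t$ only excludes times at which the loss is, with constant probability, at least of order $L(\theta^*)/\delta$ (Lemma A.4). For $\lambda_i=i^{-\alpha}$ with $\alpha>1$ and small $\delta$, it excludes nothing.

### 5.2 The Rank-One Principle

Deleting one feature changes $K$ by a rank-one matrix. This lets us approximate the test loss by a positive combination of the quantities $B_t(\lambda_i)$ below, where $A$ has the spectrum of $K$. The noise enters as a feature with $\lambda=0$.

**Lemma 5.1.** Let $A\succeq0$ be a matrix, let $\mathbf e$ be a unit vector, and put $A_\lambda=A+\lambda\mathbf e\mathbf e^\top$. Define polynomials by
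$$h_0=1,\qquad h_{t+1}(x)=(1-\eta_tx)h_t(x)+\eta_t\nu_t,\qquad \nu_t=\mathbf e^\top Ah_t(A)\mathbf e .$$
Set $B_t(\lambda)=\|h_t(A_\lambda)\mathbf e\|^2$ and $U_t=B_t(0)$. If $\lambda>0$ and $\bar\eta(\|A\|+\lambda)\le1$, then $U_t$ is nondecreasing in $t$ and $B_t(\lambda)/U_t$ is nonincreasing in $t$.

The proof moves $\lambda$ to infinity and controls the motion by an inequality on triples of eigenvalues.

## 6 Conclusion

Up to a change of clock, the limiting risk curves of gradient descent in linear regression are exactly those allowed by (1). This explains why the compatibility regions of [1] are intervals, and it gives the largest possible height of an epoch-wise bump. We leave open whether the ratio of the two *expected* losses is exactly monotone at every finite $n$ for Gaussian gradient flow.

# Supplementary Materials

## A Proofs for the Main Results

Throughout, let
$$E_t(x)=\prod_{s<t}(1-\eta_sx),\qquad \phi_t(x)=\frac{1-E_t(x)}x .$$
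Then $\phi_{t+1}=(1-\eta_tx)\phi_t+\eta_t$. For $x\in[0,1/\bar\eta]$ and $s\le t$,
$$\phi_t(x)\ge\frac{1-e^{-\tau_tx}}{x}\ge\frac1{x+1/\tau_t},\qquad 0\le\phi_t(x)-\phi_s(x)\le e^{-\tau_sx}\min\{\tau_t-\tau_s,1/x\}.\tag{2}$$

### A.1 Proof of Lemma 5.1

**Step 1: two identities.** By induction, $\mathbf e^\top h_t(A)\mathbf e=1$, $h_t\ge0$ on $[0,\|A\|]$, and $\nu_t\ge0$. With $P=I-\mathbf e\mathbf e^\top$, the recursion reads $h_{t+1}(A)\mathbf e=(I-\eta_tPA)h_t(A)\mathbf e$. Hence
$$h_t(A)\mathbf e=\mathbf e-\phi_t(PAP)PA\mathbf e .$$
So $U_t=1+\|\phi_t(PAP)PA\mathbf e\|^2$, which is nondecreasing by (2). Next, for every $\gamma\geq 0$,
$$(h_t+\gamma\phi_t)(A_\gamma)\,\mathbf e=h_t(A)\mathbf e.\tag{3}$$
Indeed, both sides start at $\mathbf e$ and solve $w_{t+1}=(I-\eta_tA_\gamma)w_t+\eta_t(\nu_t+\gamma)\mathbf e$.

**Step 2: a three-point inequality.** Fix $t\ge1$. On $[0,\infty)$ put $\bar E_t(x)=\prod_{s<t}(1-\eta_sx)_+$ and $\bar\phi_t=(1-\bar E_t)/x$. These agree with $E_t,\phi_t$ on $[0,1/\bar\eta]$.

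The function $\bar E_t$ is convex and nonincreasing. Therefore $\bar\phi_t$ is positive and nonincreasing, and $x\bar\phi_t$ is nondecreasing. Also
$$\bar\phi_{t+1}/\bar\phi_t=1+\min\{\eta_t,1/x\}\,\bar E_t/\bar\phi_t$$
is nonincreasing. To see this, note that where $\bar E_t>0$, the function $\bar\phi_t/\bar E_t=(1/\bar E_t-1)/x$ is a power series with nonnegative coefficients.

Let $f=\bar\phi_t^2$ and $\tilde f=\bar\phi_{t+1}^2=\chi f$, so that $\chi$ is nonincreasing. Write $f[x,x']$ for the divided difference. We claim that for $0\le x_1<x_2<x_3$,
$$\Theta:=\sum_{\rm cyclic}\Big(\tilde f[x_1,x_2]f(x_3)-f[x_1,x_2]\tilde f(x_3)\Big)\le0.\tag{4}$$
Let subscripts denote evaluation at $x_i$, and put $\psi=1/\bar\phi_t$. Expanding gives $\Theta=\sum f_if_j(\chi_i-\chi_j)/(x_i-x_l)$, summed over the permutations $(i,j,l)$ of $(1,2,3)$. Multiplying by the positive number $\prod_{i<j}(x_j-x_i)/(f_1f_2f_3)$ turns this into
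$$(\chi_1-\chi_2)(x_2-x_1)^2\psi_3^2+(\chi_2-\chi_3)(x_3-x_2)^2\psi_1^2-(\chi_1-\chi_3)(x_3-x_1)^2\psi_2^2 .$$
We have $(x_2-x_1)\psi_3\le(x_3-x_1)\psi_2$, because
$$\frac{\psi_3}{\psi_2}\le\frac{x_3}{x_2}\le\frac{x_3-x_1}{x_2-x_1}.$$
We also have $(x_3-x_2)\psi_1\le(x_3-x_1)\psi_2$, because $\psi_1\le\psi_2$. These two bounds prove (4).

**Step 3: moving the perturbation to infinity.** For $\gamma\ge\lambda$, let $F_t(\gamma)=\|\bar\phi_t(A_\gamma)\mathbf e\|^2$. By interlacing, only the top eigenvalue of $A_\gamma$ can exceed $\|A\|$. Once it does, it is strictly increasing in $\gamma$. The kinks of $f$ and $\tilde f$ lie among the points $1/\eta_s>\|A\|$. So both functions are smooth near the spectrum of $A_\gamma$ for all but finitely many $\gamma$.

For such $\gamma$, draw $x_1,x_2,x_3$ independently from the spectral measure of $A_\gamma$ at $\mathbf e$. The Daleckii–Krein formula [12, Theorem V.3.3] gives $F_t'=\mathbb Ef[x_1,x_2]$ and $F_{t+1}'=\mathbb E\tilde f[x_1,x_2]$. The function $\Theta$ is symmetric, and (4) extends to coincident points by continuity. Hence
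$$F_{t+1}'F_t-F_t'F_{t+1}=\tfrac13\mathbb E\Theta\le0,$$
and the continuous function $F_{t+1}/F_t$ is nonincreasing in $\gamma$.

Let $\Pi$ be the top eigenprojection of $A_\gamma$. As $\gamma\to\infty$, we have $\Pi\to\mathbf e\mathbf e^\top$ and the top eigenvalue is $\gamma+O(1)$. Thus $\gamma\bar\phi_t(A_\gamma)\Pi\mathbf e\to\mathbf e$. The other eigenvalues stay in $[0,\|A\|]$, so (3) gives
$$\gamma\bar\phi_t(A_\gamma)(I-\Pi)\mathbf e=(I-\Pi)h_t(A)\mathbf e-h_t(A_\gamma)(I-\Pi)\mathbf e\to Ph_t(A)\mathbf e .$$
Therefore $\gamma^2F_t(\gamma)\to U_t$. Comparing $\gamma=\lambda$ with $\gamma\to\infty$ yields
$$F_{t+1}(\lambda)/U_{t+1}\ge F_t(\lambda)/U_t.\tag{5}$$
This also holds for $t=0$, since $F_0=0$.

**Step 4: conclusion.** Fix $t$, put $\nu=\nu_t$, and let $w_j=(h_j-\nu\phi_j)(A_\lambda)\mathbf e$ for $j\in\{t,t+1\}$. The recursions give $w_{t+1}=(I-\eta_tA_\lambda)w_t$, so $\|w_{t+1}\|\le\|w_t\|$. The identity
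$$\lambda(h-\nu\phi)^2+\nu(h+\lambda\phi)^2=(\lambda+\nu)(h^2+\lambda\nu\phi^2),$$
together with (3), gives
$$(\lambda+\nu)\frac{B_j(\lambda)}{U_j}=\nu+\lambda\frac{\|w_j\|^2}{U_j}-\lambda\nu(\lambda+\nu)\frac{F_j(\lambda)}{U_j}.$$
By Step 1 and (5), the right side does not increase from $j=t$ to $j=t+1$. ∎

### A.2 Preliminaries

We use four standard facts, with constants depending on $\sigma_x$.

- **(F1)** [5, Lemma 9]. Let $Z_i\in\mathbb R^n$ be independent vectors with independent unit-variance subgaussian entries, and let $\alpha_i\ge0$ be summable. With probability $1-2e^{-n/C}$, the spectrum of $\sum\alpha_iZ_iZ_i^\top$ lies between $C^{-1}\sum\alpha_i-Cn\max\alpha_i$ and $C(\sum\alpha_i+n\max\alpha_i)$.
- **(F2)** [13]. An $N\times l$ matrix with i.i.d. centered unit-variance subgaussian entries and $l\le(1-\delta')N$ has all singular values in $[c\sqrt N,C\sqrt N]$ with probability $1-Ce^{-cN}$, where $c=c(\delta')>0$.
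- **(F3)** Hanson–Wright [14]. If $z$ has independent centered unit-variance subgaussian coordinates, then $\|z^\top Mz-\operatorname{Tr}M\|_{L^q}\le C_q\|M\|_F$.
- **(F4)** Let $f$ be a symmetric function of $n$ i.i.d. rows, and let $f'$ be its value after one row is resampled. Burkholder's inequality gives $\|f-\mathbb Ef\|_{L^q}\le C_q\sqrt n\,\|f-f'\|_{L^q}$ for $q\ge2$.

Treat the noise as a feature with $\lambda_0=0$. Let $Z$ have rows $(z_i)_{i\ge0}$ and columns $Z_i$. Put $\Lambda=\operatorname{diag}(\lambda_i)_{i\ge0}$ and $\beta=(\sigma,\sqrt{\lambda_1}\theta_1^*,\dots)$. Then $Y=Z\beta$, $K=Z\Lambda Z^\top/n$, and
$$W_t:=2R(\theta_t)=\|b_t\|^2-\sigma^2,\qquad b_t=\beta-\tfrac1n\Lambda Z^\top\phi_t(K)Y .$$
Rescale the labels so that $\|\beta\|=1$. Then $\sigma^2\ge1/(1+S)$.

Fix $\omega$ with $d:=d(\omega)\le(1-\delta)n$. Rescale $\Sigma$ and $\omega$, and inversely the step sizes, so that $\kappa=1$. This leaves $b_t$ unchanged and makes $\omega\le1$. From now on, constants may depend on $\delta,\sigma_x,S,c_0$, and $n$ is large.

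Let $Q_i=\lambda_i/(1+\lambda_i)$. Let $H=\{i:\lambda_i>4/\delta\}$, let $J$ be its complement, and split $K=K_H+K_J$ accordingly. Since $Q_i^2\ge1-\delta/2$ on $H$,
$$|H|\le\min\{2d,(1-\delta/2)n\},\qquad \sum_J\lambda_i\le Cn,\qquad\sum_J\lambda_i^2\le Cd .$$

**Lemma A.1.** With probability $1-e^{-cn}$, the singular values of $Z_H$ lie in $[c\sqrt n,C\sqrt n]$, and
$$\|K_J\|\le C,\qquad K+\omega I\succeq cI,\qquad \bar\eta(\|K\|+\lambda_1)\le1.1 .$$
The same holds after adding one row (keeping the normalization $1/n$), deleting one given feature, or both.

*Proof.* The first two claims follow from (F2) and (F1). The last follows from Assumption 3. For an added row, use that the norm of the $(n+1)$-row Gram matrix is at most $1+1/n$ times the largest norm among its $n$-row submatrices.

The third claim is trivial if $\omega\ge\delta/8$. Otherwise,
$$\sum_i\min\{1,2\lambda_i\}\ge\sum_i(2Q_i-Q_i^2)=2n(1-\omega)-d\ge(1+3\delta/4)n .$$
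Fix a small constant $c'>0$. Either at least $(1+\delta/2)n$ eigenvalues are at least $c'$, or the eigenvalues below $c'$ sum to at least $\delta n/8$. Apply (F2) in the first case and (F1) in the second. Neither argument is affected by one more row or one fewer column. ∎

We call this the *good event*. For $Z$ itself, we include $\mathcal E_0$ in it. The good event does not involve the noise, and it is invariant under permuting rows and flipping the signs of columns.

**The contour.** When $\omega=1/\tau_t$, put $\eta=\max_{s<t}\eta_s$, so that $\eta\omega\le1$. Let $\Gamma$ be the positively oriented triangle with vertices $-\omega$ and $(3\pm\mathrm i)/(2\eta)$. Write $r=|\zeta+\omega|$. For $\zeta\in\Gamma$ and $x\in[0,1.1/\eta]$, we have $|x-\zeta|\asymp x+\omega+r$.

Convexity along each edge gives $|1-\eta\zeta|\le1+\eta(\omega-r/12)$. The same bound holds with $\eta_s$ in place of $\eta$, since $1-\eta_s\zeta$ is a convex combination of $1$ and $1-\eta\zeta$. Hence $|E_t(\zeta)|\le\exp(1-r/(12\omega))$. The measure $\pi_t(d\zeta)=E_t(\zeta)\,d\zeta/(2\pi\mathrm i\zeta)$ therefore satisfies
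$$\oint\pi_t=1,\qquad\oint\frac{\pi_t(d\zeta)}{x-\zeta}=\phi_t(x),\qquad\oint(1+r)^l\,|\pi_t|\le C_l\quad\text{for every }l.\tag{6}$$

Define
$$G=(K-\zeta)^{-1},\qquad m=\tfrac1n\operatorname{Tr}G,\qquad b=\beta-\tfrac1n\Lambda Z^\top GY,\qquad D=\Lambda-\tfrac1n\Lambda Z^\top GZ\Lambda .$$
A prime denotes evaluation at a second point $\zeta'$, and $m_2=\frac1n\operatorname{Tr}GG'$. By (6), $b_t=\oint b\,\pi_t$. The estimates below hold on $\Gamma$, and also at $\zeta=-\omega$ when $\omega$ is not of the form $1/\tau_t$.

**Conventions.** Constants may grow polynomially in $r+r'$, which is harmless by (6). Each random quantity is set to zero off the good events of the matrices it involves. We write $\xi=O(a)$ if $\|\xi\|_{L^q}\le C_qa$ for every $q$. All moments that occur are polynomially bounded in $n$. Imposing or dropping a bounded number of additional good events therefore costs $O(e^{-cn})$.

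**Lemma A.2.** On the good event,
$$\|G\|+\|D\|\le C,\qquad\|\Lambda Z^\top G\|\le C\sqrt n,\qquad|m|\ge1/C,\qquad|1+\lambda_im|\ge(1+\lambda_i)/C .$$
Moreover, $\|D\|_F=O(\sqrt d)$ and $\|b\|\le C(1+\|Y\|/\sqrt n)$.

*Proof.* The bound on $G$ follows from $|x-\zeta|\gtrsim x+\omega$.

On each slanted edge, the numbers $1$ and $(x-\zeta)^{-1}$, $x\ge0$, lie in one cone whose opening is bounded away from $\pi$. A positive combination of them thus has modulus comparable to the sum of the moduli. At least $\delta n/2$ eigenvalues of $K$ are at most $\|K_J\|$, which gives both lower bounds. On the vertical edge, $\operatorname{Re}m\le-c\eta\le-c/r$. There we also have $|\mu_j-\zeta|\ge1.3\lambda_1$, so $|\lambda_im|\le0.8$. This gives the same bounds.

Next, $\|Z_J\Lambda_J\|^2\le Cn\|K_J\|\le Cn$, and
$$\Lambda_HZ_H^\top G=nZ_H^\dagger K_HG=nZ_H^\dagger\big(I-(K_J-\zeta)G\big).$$
These bound $\Lambda Z^\top G$, and hence $b$.

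The rows of $D$ indexed by $J$ are $D_{J\cdot}=\Lambda_{J\cdot}-\frac1n\Lambda_JZ_J^\top GZ\Lambda$. They have bounded operator norm. Their Frobenius norm is $O(\sqrt d)$, since $\|Z_J\Lambda_J\|_F=O(\sqrt{nd})$. Finally, $ZD=-\zeta GZ\Lambda$ gives
$$Z_HD_{H\cdot}=(K_J-\zeta)GZ\Lambda-Z_J\Lambda_{J\cdot}.$$
So $D_{H\cdot}$ has bounded norm, and its rank is at most $2d$. ∎

### A.3 Deleting a Feature

**Lemma A.3.** Uniformly in $i\ge0$, and also after adding a row,
$$(1+\lambda_im)\tfrac1nZ_i^\top GZ_i=m+O(n^{-1/2}),$$
$$(1+\lambda_im)(1+\lambda_im')\tfrac1nZ_i^\top GG'Z_i=m_2+\Delta_i+O(1/n).$$
Here $\Delta_i=O(n^{-1/2})$ has mean zero given the other columns.

*Proof.* Let bars denote quantities with feature $i$ deleted. The matrix $G-\bar G$ has rank at most one and bounded norm. So $m-\bar m$ and $m_2-\bar m_2$ are $O(1/n)$. The Sherman–Morrison formula gives
$$\bar GZ_i=(1+\lambda_i\bar m)(1+\xi)GZ_i,\qquad\xi=\frac{\lambda_i}{1+\lambda_i\bar m}\Big(\tfrac1nZ_i^\top\bar GZ_i-\bar m\Big).$$
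Put $\xi_2=\frac1nZ_i^\top\bar G\bar G'Z_i-\bar m_2$. The variables $\xi,\xi',\xi_2$ are conditionally centered, and they are $O(n^{-1/2})$ by (F3).

Lemma A.2 gives $(1+\lambda_i)\|GZ_i\|=O(\sqrt n)$. Hence
$$N:=(1+\lambda_i\bar m)(1+\lambda_i\bar m')\tfrac1nZ_i^\top GG'Z_i=O(1),\qquad(1+\xi)(1+\xi')N=\bar m_2+\xi_2 .$$
It follows that $N=\bar m_2+O(n^{-1/2})$. Substituting this back gives
$$N=\bar m_2+\xi_2-\bar m_2(\xi+\xi')+O(1/n).$$
This is the second claim, since $(1+\lambda_im)/(1+\lambda_i\bar m)=1+O(1/n)$. The first claim follows by multiplying the Sherman–Morrison identity by $Z_i^\top/n$. ∎

**Lemma A.4.**
(a) If $d_t\le(1-\delta)n$, then $\mathbb EW_t\ge c\,d_t/n$.
(b) If $d_t>(1-\delta)n$, then $L(\theta_t)\ge L(\theta^*)/(4\delta)$ with probability at least $c_1(\sigma_x)>0$.

*Proof.* In case (a), take $\omega=1/\tau_t$. In case (b), take $\omega>1/\tau_t$ with $d(\omega)=(1-\delta)n$. Set $\zeta=\zeta'=-\omega$ and
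$$\Phi(x)=\omega x+\frac1n\sum_i\frac{\lambda_ix}{1+\lambda_ix}.$$
Then $\Phi(1)=1$, and $\Phi'(x)\asymp\Phi'(1)=1-d/n$ for $x\asymp1$.

Apply Lemma A.3 termwise, using $\sum Q_i\le n$. The identity $1=\omega m+\frac1n\operatorname{Tr}KG$ becomes $\Phi(m)=1+O(n^{-1/2})$, so $m=1+O(n^{-1/2})$. The identity $m=\omega m_2+\frac1n\operatorname{Tr}KG^2$ becomes $m=m_2\Phi'(m)+O(n^{-1/2})$, so $m_2=\frac n{n-d}+O(n^{-1/2})$. Therefore
$$V:=\frac1{n^2}\sum_i\lambda_i^2Z_i^\top G^2Z_i=\frac d{n-d}\big(1+O(n^{-1/2})\big).$$
By (2),
$$\mathbb E[W_t\mid X]\ge\sigma^2n^{-2}\|\Lambda Z^\top\phi_t(K)\|_F^2\ge\sigma^2V .$$
This proves (a).

In case (b), we get $\mathbb E[\|b_t\|^2\mid X]\ge\sigma^2/(2\delta)$ with probability tending to one. Given $X$, the vector $b_t$ is affine in the subgaussian noise, so $\mathbb E[\|b_t\|^4\mid X]\le C(\sigma_x)\,\mathbb E[\|b_t\|^2\mid X]^2$. The Paley–Zygmund inequality proves (b). ∎

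### A.4 Adding a Sample

Take $A=\operatorname{diag}(\mu_1,\dots,\mu_n)$ and $\mathbf e=n^{-1/2}(1,\dots,1)$ in Lemma 5.1, so that $m=\mathbf e^\top(A-\zeta)^{-1}\mathbf e$. For $x$ inside $\Gamma$,
$$h_t(x)=\oint\frac{\pi_t(d\zeta)}{m(\zeta)(x-\zeta)}.$$
To verify this, keep $\Gamma$ fixed and use induction on the time index $s$. At $s=0$, the right side equals $1$ by expanding the contour, since $m$ has no zeros outside $[0,\mu_1]$. The identity $1-\eta_s\zeta=(1-\eta_sx)+\eta_s(x-\zeta)$ gives the recursion for $h_{s+1}$ with some constant in place of $\nu_s$. That constant must be $\nu_s$, because the right side averages to $\oint\pi_{s+1}=1$ over $x=\mu_1,\dots,\mu_n$.

Since $(A_\lambda-\zeta)^{-1}\mathbf e=(A-\zeta)^{-1}\mathbf e/(1+\lambda m)$, we obtain
$$B_t(\lambda_i)=\oint\!\!\oint\frac{m_2}{mm'(1+\lambda_im)(1+\lambda_im')}\,\pi_t(d\zeta)\,\pi_t(d\zeta').\tag{7}$$

**Lemma A.5.** Let $t\ge1$, $d=d_t\le(1-\delta)n$ and $\varepsilon_n=\sqrt{1+d}/n$. Then
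$$\mathbb E\|b_t\|^2=\mathbb E\sum_{i\ge0}\beta_i^2B_t(\lambda_i)+O(\varepsilon_n),\qquad W_t-\mathbb EW_t=O\big(\sqrt{\mathbb EW_t/n}+\varepsilon_n\big).$$

*Proof.* Add an independent row $z$, and mark the new quantities by $+$. Let $g_j=(G_+)_{jj}$ and $g=g_{n+1}$. Block inversion gives $G_+=(G\oplus0)+gww^\top$ with $w=(-\frac1nGZ\Lambda z,1)$. Consequently,
$$\frac1g=-\zeta+\frac{z^\top Dz}n,\qquad (G_+Y_+)_{n+1}=g\,z^\top b,\qquad b_+=b-\frac gn(z^\top b)Dz,\qquad D_+=D-\frac gnDzz^\top D.\tag{8}$$
The changes in $G$ and $D$ have rank one and bounded norm. So $m$, $m_2$ and $\operatorname{Tr}D/n$ change by $O(1/n)$.

*The mean.* By (F3) and Lemma A.2, $1/g=-\zeta+\operatorname{Tr}D_+/n+O(\varepsilon_n)$. By exchangeability, the same holds for every $1/g_j$. Since $|g_j|\le C$, we get $g-g_j=O(\varepsilon_n)$. Averaging over $j$ gives $g=m_++O(\varepsilon_n)$. Then (8) and exchangeability yield
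$$\mathbb E\,b^\top b'=\mathbb E(z^\top b)(z^\top b')=\mathbb E\frac{Y_+^\top G_+G_+'Y_+}{(n+1)m_+m_+'}+O(\varepsilon_n).$$

Expand $Y_+=\sum_i\beta_iZ_{+,i}$. The cross terms have mean zero, because flipping the sign of a feature column preserves both $K_+$ and the law of the data. Apply Lemma A.3 to the diagonal terms. The coefficient of $\Delta_i$ is within $O(1/n)$ of a bounded function of the other columns, so $\Delta_i$ contributes $O(1/n)$. Thus
$$\mathbb E\,b^\top b'=\sum_i\beta_i^2\,\mathbb E\frac{m_2}{mm'(1+\lambda_im)(1+\lambda_im')}+O(\varepsilon_n).$$
Integrating and using (6) and (7) proves the first claim.

*The fluctuation.* By (8), $b_{t,+}-b_t=-\frac1n\oint g\,(z^\top b)\,Dz\;\pi_t$. We have $\|Dz\|=O(\sqrt d)$. The noise row of $D$ vanishes, so given the first $n$ rows, $b_t^\top Dz$ is subgaussian with scale $C\sqrt{W_t}$. Also $\|b\|\le C$ outside an event of probability $e^{-cn}$. Hence
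$$\|W_{t,+}-W_t\|_{L^q}\le C_q\Big(\frac{\|W_t\|_{L^q}^{1/2}}n+\frac{1+d}{n^2}\Big).$$
Two samples that differ in one row are contained in a common sample of size $n+1$. So (F4) and $d\le n$ give
$$\|W_t-\mathbb EW_t\|_{L^q}\le C_q\Big(\sqrt{\|W_t\|_{L^q}/n}+\varepsilon_n\Big).$$
Insert $\|W_t\|_{L^q}\le\mathbb EW_t+\|W_t-\mathbb EW_t\|_{L^q}$ and solve the resulting inequality. ∎

### A.5 Proof of Theorem 5.1

**The sequences.** On $\mathcal E_0$, Lemma 5.1 shows that $U_t\ge1$ is nondecreasing and that
$$\rho_t=\sum_{i\ge0}\beta_i^2B_t(\lambda_i)/U_t\in[\sigma^2,1]$$
is nonincreasing. By (6) and (7), there is a constant $M\geq1$ such that $U_t\le M$ on the good event whenever $d_t\le(1-\delta)n$. Put
$$\bar\rho_t=\mathbb E[\rho_t\mid\mathcal E_0],\qquad\bar U_t=\mathbb E[U_t\wedge M\mid\mathcal E_0],\qquad u_t=\log(\bar\rho_t/\sigma^2),\qquad v_t=\log\bar U_t .$$
These sequences have all the structural properties in the statement, and $\mathcal R_0=u_0+v_0$.

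**One time.** By (7), resampling a row changes $\rho_t$ by $O(1/n)$. So $\rho_t-\bar\rho_t=O(n^{-1/2})$ by (F4). The variance of $U_t\wedge M$ given $\mathcal E_0$ is at most $M(\bar U_t-1)$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\rho_tU_t=\bar\rho_t\bar U_t+O\Big(\sqrt{(\bar U_t-1)/n}+1/n\Big).$$
Let $\bar W_t=\bar\rho_t\bar U_t-\sigma^2$, which is at least $\sigma^2(\bar U_t-1)$. By Lemma A.4(a), $\varepsilon_n\le C(\sqrt{\mathbb EW_t/n}+1/n)$. Lemma A.5 now yields
$$\mathbb EW_t-\bar W_t=O\Big(\sqrt{(\mathbb EW_t+\bar W_t)/n}+1/n\Big),\qquad W_t-\mathbb EW_t=O\Big(\sqrt{\mathbb EW_t/n}+1/n\Big).$$
Since $|\sqrt x-\sqrt{x'}|^2\le|x-x'|=|\sqrt x-\sqrt{x'}|(\sqrt x+\sqrt{x'})$, these imply $\sqrt{W_t}=\sqrt{\bar W_t}+O(n^{-1/2})$.

The map $x\mapsto\sqrt{\log(1+x^2)}$ is 1-Lipschitz. Markov's inequality with a high moment therefore gives, for each admissible $t$,
$$\Big|\sqrt{\mathcal R_t}-\sqrt{u_t+v_t}\Big|\le n^{-1/2+\epsilon/2}\quad\text{with probability at least }1-n^{-20}.\tag{9}$$

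**All times.** Fix an admissible horizon $t_*\ge1$, and use the normalization and good event for $\omega=1/\tau_{t_*}$. Let $\alpha_j=\max\{\lambda_j,1\}$, with $\lambda_j=0$ for $j>p$. Lemma A.1 and Weyl's inequalities give $\mu_j+\omega\asymp\alpha_j$ for $j\le n$.

Cut the $\tau$-axis at all points $(1+1/n)^l/\alpha_j$ that lie in $[1/(n\alpha_j),n/\alpha_j]$, where $l\in\mathbb Z$ and $j\le n$. This produces $O(n^2\log n)$ deterministic cells. Suppose that $s\le t\le t_*$ and that $\tau_s,\tau_t$ share a cell. For each $j$, one of the following holds:
$$\tau_t\le\frac2{n\alpha_j},\qquad\tau_t\le(1+1/n)\tau_s,\qquad\tau_s\ge\frac n{2\alpha_j}.$$
We always have $\omega\tau_s\le1$, so in the third case $\mu_j\asymp\alpha_j$. In each case, (2) gives $(\mu_j+\omega)(\phi_t-\phi_s)(\mu_j)\le C/n$.

By Lemma A.2, $\|b_t-b_s\|\le C/n$ for all such pairs simultaneously, with probability $1-e^{-cn}$. Combined with (9) at $s$ and $t$, this also shows that the deterministic sequence $\sqrt{u_t+v_t}$ varies by at most $3n^{-1/2+\epsilon/2}$ within a cell.

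Apply (9) to one time in each occupied cell and take a union bound. This proves the theorem for $t\le t_*$. No constant depends on $t_*$, so we may let it increase through all admissible times. ∎

### A.6 Proofs of Theorem 4.1 and Corollary 4.1

**Necessity.** Since $a_n\le1$, we have $L(\theta_{t_k})/L(\theta^*)\le e^{\ell_k+1}$ with probability tending to one. Choose $\delta<e^{-\ell_k-1}/4$. By Lemma A.4(b), $d_{t_k}\le(1-\delta)n$ for large $n$.

Theorem 5.1 with $\epsilon<\epsilon_0/2$ then gives $(u_{t_j}+v_{t_j})/a_n\to\ell_j$. The total variation of $u+v$ on $[t_1,t_k]$ is at most
$$(u_{t_1}-u_{t_k})+(v_{t_k}-v_{t_1})\le(u_{t_1}+v_{t_1})+(u_{t_k}+v_{t_k}).$$
Dividing by $a_n$ and passing to the limit proves (1).

**Sufficiency.** Given $\ell$, put $v_j=\sum_{i<j}(\ell_{i+1}-\ell_i)_+$ and $u_j=\ell_j-v_j$. Then $v$ is nondecreasing and $u$ is nonincreasing. Condition (1) says exactly that $u_k\ge0$.

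Take Gaussian data with $\sigma=1$, and set
$$p_0=0,\qquad p_j=\lfloor n(1-e^{-a_nv_j})\rfloor+j\quad(1\le j\le k),\qquad p_{k+1}=p_k+1,\qquad\iota=1/\log n .$$
Give the coordinates in $(p_{j-1},p_j]$ the eigenvalue $\iota^j/p_{k+1}$. Put no signal in the first block, and choose the rest so that $\sum_{i>p_j}\beta_i^2=e^{a_nu_j}-1$ for $1\le j\le k$. Use a small constant step size, and choose $t_j$ with $\tau_{t_j}\sim p_{k+1}\iota^{-j-1/2}$.

We have $p_{k+1}\le(1-c)n$ and $p_{k+1}=O(na_n)$. So with probability tending to one, the whitened feature matrix $Z$ has all singular values of order $\sqrt n$. The iterates depend on $Y$ only through its projection $\tilde Y$ onto the column space of $Z$, and $\|\tilde Y\|^2=O_P(na_n)$.

Fix $j$. Let $H$ be the first $p_j$ coordinates and $J$ the rest, and put $w=\Sigma^{1/2}\theta_{t_j}$. Since $\phi_t\le\tau_t$, we have $\|w_J\|=O_P(\sqrt{\iota a_n})$.

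The nonzero eigenvalues of $\tau_{t_j}K_H$ are at least $c\iota^{-1/2}$, while $\|\tau_{t_j}K_J\|\le C\iota^{1/2}$. The Weyl and Davis–Kahan inequalities give $\|I-E_{t_j}(K)-Z_HZ_H^\dagger\|\to0$ in probability. Since $Zw=(I-E_{t_j}(K))\tilde Y$, it follows that
$$w=(Z_H^\dagger Y,0)+o_P(\sqrt{a_n}).$$

The leading term is least squares on the first $p_j$ features, with residual variance $e^{a_nu_j}$. By the classical Wishart calculation [15], its loss divided by $L(\theta^*)$ is distributed as
$$e^{a_nu_j}\big(1+\chi^2_{p_j}/\chi^2_{n-p_j+1}\big),$$
with independent chi-squared variables. Because $na_n\to\infty$, the logarithm of this is $a_n(u_j+v_j)+o_P(a_n)$. Hence $\mathcal R_{t_j}/a_n\to\ell_j$.

To make $p>n$, append $n$ features without signal. By continuity, their variance can be chosen so small that the limits are unchanged. Finally, $\operatorname{Tr}\Sigma\le1$ and $\|\theta^*\|^2=O(na_n^2\log^{k+1}n)$, which gives the remaining claims. ∎

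**Proof of Corollary 4.1.** By Lemma A.4(b) with $\delta=1/8$, every $t\in T_n$ has $d_t\le7n/8$ for large $n$. Let $s\le t\le s'$ with $s,s'\in T_n$. Then $u_t+v_t\le u_s+v_{s'}$. On the event of Theorem 5.1 with $\epsilon=1/4$, this gives
$$\sqrt{\mathcal R_t}\le\sqrt{\mathcal R_s+\mathcal R_{s'}}+3n^{-1/4}$$
for all such triples at once. The right side tends to zero uniformly in probability. ∎

## B Discussions on the Assumptions

**The step-size constant is sharp.** Take Gaussian data with $\Sigma=I_p/p$, $p=\lceil n^{3/2}\rceil$ and $\theta^*=0$. Use the step size $\eta=(1+\epsilon)n$ with $0<\epsilon<1$.

Then $\|nK-I\|\to0$ and $\eta(\mu_1+\lambda_1)\to1+\epsilon$ in probability. Moreover,
$$\mathcal R_t=n^{-1/2}\big[(1-(-\epsilon)^t)^2+o_P(1)\big].$$
The profile at $t=0,1,2$ is $(0,(1+\epsilon)^2,(1-\epsilon^2)^2)$, which violates (1).

**The law depends on the data.** Let $\theta^*=n^{-1/4}(1,\sqrt n)$, with standard Gaussian noise. Draw $x\sim N(0,\operatorname{diag}(1,1/n))$ with probability $1-n^{-2}$. Otherwise, set $x=\pm n(1/\theta_1^*,-1/\theta_2^*)$. Use $\eta=n^{-3}$.

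With probability tending to one, the rare point is absent from the sample. At $\tau\approx0,\sqrt n,n^2$, the coordinatewise ratio $\theta_t/\theta^*$ then tends to $(0,0)$, $(1,0)$ and $(1,1)$. So $2R(\theta_t)$ tends to $0$, $1$ and $0$. Without Assumption 1, gradient descent can leave a compatibility region and return.
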